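\documentclass[12pt]{article}

\usepackage{fullpage,setspace,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Learning from Label Proportions with Arbitrarily Large Bags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner may be told only the number of positive labels in each of $n$ random bags of $k$ examples. How the number of bags needed for accurate classification depends on $k$ has been an open question. We give two answers. The first applies to each VC class separately. With noiseless labels, the number of large bags needed to reach arbitrary accuracy is within one of $2D+1$, where $D$ is a Hausdorff-type dimension of the class. Two bags suffice for every class of finite Littlestone dimension, while homogeneous halfspaces in $\mathbb{R}^d$ need between $2d-2$ and $2d$. The second answer applies at every $k$. For the worst class of VC dimension $d$, we determine the number of bags up to a universal constant factor, jointly in $d$, $k$, the excess error, the best error in the class and the confidence level. The formula contains logarithmic factors that do not arise in supervised learning, and we show that they are necessary.
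\end{abstract}

\thispagestyle{empty}
\setcounter{page}{0}
\newpage
\onehalfspacing

\section{Introduction}

Labels are often released only in aggregate. Votes are reported by precinct, and advertising platforms report how many clicks in a group led to a purchase without saying which ones did. The problem of classifying individual examples from such data, known as \emph{learning from label proportions}, goes back to \citet{kuck2005} and \citet{quadrianto2008}. In its basic statistical form, the examples arrive in $n$ random bags of size $k$. \citet{yu2014} analyze the rule that matches the label counts, and \citet{busa2023} construct unbiased estimates of the individual losses. For a class of VC dimension $d$, \citet{li2024} show that, up to logarithms, $d/\eps$ bags give a small error $\eps$ when the labels are noiseless, and $k^2d/\eps^2$ bags give excess error $\eps$ in general. Their lower bounds are of order $d/\log k$ and $d/(\sqrt{k}\,\eps^2)$, which leaves the right dependence on $k$ open. \citet{busa2025} and \citet{applebaum2025} remove the growth in $k$ from the upper bounds, first for the square loss and then for general losses on finite classes. A wide gap remains. These upper bounds do not improve with $k$ even though the number of examples grows, while the lower bounds in terms of $d$ tend to zero. They do not tell us whether a bounded number of large bags can give an arbitrarily accurate classifier, or what would determine that number. By contrast, the sample complexity at $k=1$ is known up to constants \citep{hanneke2016,mathiasen2026}.

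This paper closes the gap in two ways. We first show that every VC class can be learned to any accuracy from a fixed number of sufficiently large noiseless bags, and we find that number to within one. It is governed by a fractal dimension of the class, and classes with the same VC dimension $d$ can need as few as two bags or as many as $2d-2$. We then determine the minimax number of bags up to a universal constant for every bag size, noise level, accuracy and confidence. Both results use the fact that a bag count behaves like a random projection of the labels. What it reveals about a classifier depends on the total error of that classifier and hardly on where the errors are located.

We write $C$ and $c$ for positive universal constants whose values may change from line to line. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Logarithms are natural, $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. For a distribution $P$ on the feature space $\cX$, we write $P\phi$ for the mean of $\phi(X)$ and $\rho_P(h,h')=P(h\ne h')$ for the distance between two classifiers. The diameter under $\rho_P$ is $\diam_P$.

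\section{Learning from a Fixed Number of Large Bags}\label{sec:large}

Let $(X,Y)$ take values in $\cX\times\{0,1\}$ and let $P$ be the distribution of $X$. The error of a classifier $h:\cX\to\{0,1\}$ is $L(h)=\Pr(h(X)\ne Y)$. A \emph{bag} consists of $k$ feature vectors and one count,
\[
(X_1,\dots,X_k,S),\qquad S=\sum_{j=1}^kY_j .
\]
The learner cannot count the mistakes of $h$ in a bag, but it can compute the residual
\[
R(h)=S-\sum_{j=1}^kh(X_j).
\]
We write $R_i(h)$ for the residual in bag $i$. The model is that of \citet{li2024}.

\begin{assumption}\label{ass:model}
\begin{itemize}
\item[(i)] The $nk$ examples in the $n$ bags are independent copies of $(X,Y)$, whose distribution is unknown.
\item[(ii)] The class $\cH$ of classifiers has VC dimension at most $d$, where $1\le d<\infty$.
\item[(iii)] The best error $L^*=\min_{h\in\cH}L(h)$ is at most $\eta$.
\end{itemize}
\end{assumption}

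As is customary, minima over a class are taken to be attained and suprema to be measurable. Let $n_\cH(k,\eps,\eta,\delta)$ be the smallest $n$ for which some learner returns $\hat h$ with $L(\hat h)\le L^*+\eps$ with probability at least $1-\delta$, under every distribution allowed by Assumption~\ref{ass:model}. The learner knows the parameters, may be randomized, and need not return a member of $\cH$. Noise and finite bag size will enter together through the \emph{resolution}
\[
r=\eta+1/k .
\]

We begin with the number of noiseless bags needed when their size is unlimited,
\[
n_\infty(\cH)=\sup_{\eps,\delta\in(0,1)}\ \limsup_{k\to\infty}\ n_\cH(k,\eps,0,\delta).
\]
A large bag reveals the rate of positive labels, so the difficulty lies in separating classifiers that have almost the same rate. For $s>0$ and $r\in(0,1]$, define
\[
\cC_s(r)=\sup_{P,\,p}\ \min\Big\{\sum_i(\diam_P\cH_i\vee r)^s:\ \{h\in\cH:|Ph-p|\le\sqrt r\}\subseteq\bigcup_i\cH_i\Big\}.
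\]
The supremum is over finitely supported $P$ and $p\in[0,1]$, and the minimum is over finite covers. We call the set being covered a \emph{band}. The quantity $\cC_s(r)$ is the Hausdorff content of the worst band at resolution $r$. It is nondecreasing in $r$ and nonincreasing in $s$. The associated dimension is
\[
D(\cH)=\inf\big\{s>0:\ \cC_s(r)\to0\text{ as }r\to0\big\}.
\]

\begin{theorem}\label{thm:large}
Let Assumption~\ref{ass:model} hold and write $D=D(\cH)$.
\begin{itemize}
\item[(i)] If $n>2D+1$, then for all $\eps,\delta\in(0,1)$ there is $r_0>0$ such that $n_\cH(k,\eps,\eta,\delta)\le n$ whenever $\eta+1/k\le r_0$. When $\eta=0$, it suffices to return any $h\in\cH$ that reproduces all $n$ counts.
\item[(ii)] If $1\le n<2D$, then for every $\delta\in(0,1)$ there is $\eps>0$ such that $n_\cH(k,\eps,0,\delta)>n$ for all $k\ge1/\eps$.
\end{itemize}
Consequently, $2D\le n_\infty(\cH)\le2D+2$.
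\end{theorem}

The transition is abrupt. Above it, the error can be made arbitrarily small with arbitrarily high probability. Below it, the probability of reaching a small enough error is arbitrarily low, however large the bags are. The dimension can be evaluated for familiar classes.

\begin{corollary}\label{cor:examples}
\begin{itemize}
\item[(i)] If $\cH$ induces $O(N^v)$ labelings on $N$ points, then $D(\cH)\le v$. In particular, $n_\infty(\cH)\le2d+2$.
\item[(ii)] If $\cH$ has finite Littlestone dimension, then $D(\cH)=0$ and $n_\infty(\cH)\le2$.
\item[(iii)] For homogeneous halfspaces in $\mathbb{R}^d$ with $d\ge2$, $D(\cH)=d-1$ and $2d-2\le n_\infty(\cH)\le2d$.
\end{itemize}
\end{corollary}

Part (ii) covers every class that can be learned online with a finite mistake bound \citep{littlestone1988}. One example is the class of all sets of at most $d$ points. It has the same VC dimension as the halfspaces in part (iii), so VC dimension does not determine the number of bags even up to a constant factor.

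The proofs are in Appendix~\ref{app:large}, and the factor two can be understood as follows. Within a band, the counts predicted by the classifiers range over an interval of length about $\sqrt k$. Within a set of diameter $\rho$, they fluctuate by about $\sqrt{k\rho}$ around a drift that is common to all bags. A set that is far from the truth therefore has a chance of about $\rho^{1/2}$ per bag of reproducing the counts, and at most one bag is spent on removing the drift. Summing over a cover gives part (i). For part (ii), a band that has no economical cover carries a prior that is spread out at every scale, and most classifiers that reproduce the counts are then far from the truth. The pairing of a covering argument with an energy bound is classical for Gaussian random fields \citep{kahane1985}. Fractal dimensions also determine how many linear measurements identify an analog signal \citep{wu2010}.

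\section{The Minimax Number of Bags}\label{sec:minimax}

Theorem~\ref{thm:large} does not say how large the bags must be, or what happens at a fixed level of noise. We now answer these questions for the worst class. Let $n_d(k,\eps,\eta,\delta)$ be the supremum of $n_\cH(k,\eps,\eta,\delta)$ over classes of VC dimension at most $d$, and put
\[
\ell=\log(1/\delta),\qquad \tau=\eta+\eps,\qquad J=\log\Big(1+\frac{\eps}{r}\Big),\qquad \Lambda=\log\Big(e+\frac1{k\tau}\Big).
\]

\begin{theorem}\label{thm:minimax}
There is a universal $\eps_0>0$ such that for all $d\ge1$, $k\ge1$, $\eta\in[0,1]$, $\eps\in(0,\eps_0]$ and $\delta\in(0,1/16]$,
\begin{equation}\label{eq:Psi}
n_d(k,\eps,\eta,\delta)\ \asymp\ \Psi:=d+(d+\ell)\frac{\eta r}{\eps^2}+\frac{d\log(1/\eps)}{\Lambda J}+\frac{\ell}{J}.
\end{equation}
\end{theorem}

At $k=1$, $\Psi$ is of order $(d+\ell)(\eta+\eps)/\eps^2$, the supervised rate of \citet{mathiasen2026}. We use their learner as a subroutine. Table~\ref{tab:regimes} lists other cases. For constant $\eta$, the theorem raises the lower bound $d/(\sqrt k\,\eps^2)$ of \citet{li2024} to $d/\eps^2$. For $\eta=0$, it raises their lower bound $d/\log k$ to $d$, and it improves their upper bound by a factor that can exceed $1/\eps$.

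\begin{table}[tb]
\caption{Order of the minimax number of bags for fixed $\delta$. Constants may depend on $a$.}
\label{tab:regimes}
\begin{center}
\begin{tabular}{ll}
\toprule
Bag size & Number of bags\\
\midrule
\multicolumn{2}{l}{(i) Noiseless labels, $\eta=0$}\\
$k\le\eps^{-a}$, $a<1$ & $d/(k\eps)$\\
$k\asymp1/\eps$ & $d\log(1/\eps)$\\
$k\ge\eps^{-a}$, $a>1$ & $d$\\
\midrule
\multicolumn{2}{l}{(ii) Noisy labels, $\eta\ge\eps$}\\
$k\le\eta^{-a}$, $a<1$ & $d\eta/(k\eps^2)$\\
$k\ge1/\eta$ & $d\eta^2/\eps^2+(d\eta/\eps)\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{The Information in a Bag}

Each term of \eqref{eq:Psi} has its own lower bound, proved in Appendix~\ref{app:lower}. The first comes from halfspaces, as in Section~\ref{sec:large}. The second is the cost of finding the signs of $d$ slightly biased coins. The third is the cost of locating $d$ rare points. Their positions carry about $d\log(1/\eps)$ nats, and we show that a bag supplies at most $C\Lambda J$. Counting arguments of this type are familiar from coin weighing and pooled data \citep{erdos1963,scarlett2017}. The last term appears because a bag fails to separate two given classifiers with probability at least $e^{-CJ}$.

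\subsection{An Optimal Learner}

Suppose that a preliminary classifier $f$ has error at most $t$. To improve on it, we need to know how much of its error lies in a given region. Put $\sigma=1-2f$ and $\xi=Y-f(X)$, so that $\sigma(X)\xi=\xi^2$ indicates a mistake. For $\phi:\cX\to[0,1]$, the quantity of interest is $\nu(\phi)=\E[\phi(X)\xi^2]$. Take two bags, number their $2k$ examples consecutively, and let $s_i=1$ in the first bag and $s_i=-1$ in the second. The statistic
\[
U(\phi)=\Big(\sum_{i=1}^{2k}s_i\phi(X_i)\sigma(X_i)\Big)\big(R_1(f)-R_2(f)\big)
\]
is observable and linear in $\phi$. It can be split into a diagonal and an off-diagonal part,
\[
U(\phi)=\sum_i\phi(X_i)\xi_i^2+\sum_{i\ne j}s_is_j\phi(X_i)\sigma(X_i)\xi_j=:U_1(\phi)+U_2(\phi).
\]

\begin{lemma}\label{lem:split}
If $L(f)\le t$, then $U_1(\phi)\ge0$, $\E U_1(\phi)=2k\nu(\phi)$ and $\E U_2(\phi)=-2kP(\phi\sigma)\E\xi$. Moreover,
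\[
|\E U_2(\phi)|\le2kt\,P\phi,\qquad \E U_2(\phi)^2\le20k^2t\,P\phi,\qquad \E U(\phi)^2\le(4k+48k^2t)P\phi .
\]
\end{lemma}

The diagonal part is what a learner with individual labels would compute. The off-diagonal part is the price of aggregation. Its second moment is controlled by the \emph{product} of $P\phi$ and $t$, even if all the mistakes of $f$ lie where $\phi=1$. This split, and the product form of the variance of the resulting degenerate $U$-statistic, are used by \citet{lee2022} for regressions on randomly projected data. \citet{applebaum2025} use a related centered product for label proportions.

The learner has four steps, and each uses fresh bags. The first builds a finite list of candidates from unlabeled points, following \citet{hopkins2022}. The second selects a candidate $f$ with small residuals. This is already enough when $\eps$ is much larger than $r$.

Otherwise, comparing all candidates to accuracy $\eps$ would multiply the second term of \eqref{eq:Psi} by $\log(1/\eps)$. The third step avoids this by finding a small region $A$ outside of which $f$ can be kept at a cost of $O(\eps)$. The division of the domain into an easy part and a small hard part appears in \citet{hanneke2024}, who have individual labels. We find $A$ by a multiplicative weights procedure driven by $U$, in the manner of Winnow \citep{littlestone1988} and of the specialists of \citet{freund1997}. When mistakes are rare, the weights can take large steps, which gains the factor $\Lambda$.

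The fourth step learns inside $A$. If $k\tau$ is small, few bags have more than one point in $A$, and the parity of the count gives a noisy label for that point. If $k\tau$ is not small, we estimate all errors uniformly from $U$. The details are in Appendix~\ref{app:upper}.

\section{Choosing the Bag Size}

A data holder who aggregates labels has to choose $k$. Fix $\delta$ and suppose first that examples are costly. With noiseless labels, the total number of examples $k\Psi$ stays of the supervised order $d/\eps$ as $\eps\to0$ exactly when $k\le\eps^{-a}$ for some fixed $a<1$. With $\eta\ge\eps$, aggregation likewise costs only a constant factor when $k\le\eta^{-a}$.

Suppose next that counts are costly and features are cheap. Formula \eqref{eq:Psi} shows that, in the worst case, only a constant factor is gained by taking $k$ larger than $1/(\eta+\eps^2)$. For a particular class the gain can continue, down to $n_\infty(\cH)$. Large bags therefore need not protect labels that are nearly a function of the features. If that function lies in a known class of finite Littlestone dimension, two counts eventually determine almost all of the labels.

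These results concern information, and our learners are not computationally efficient. They also use the bound $\eta$. We do not decide which of the at most three integers allowed by Theorem~\ref{thm:large} equals $n_\infty(\cH)$.

\newpage
\appendix

\section{Appendix: Known Results}\label{app:known}

We use symmetrization, the contraction principle, the bounded differences inequality and Fano's inequality in their standard forms; see \citet{boucheron2013}. We also use the following facts. In them, $\cG$ is a class of $\{0,1\}$-valued functions of VC dimension at most $v$, where $v\ge1$, and $\omega_i,\omega_i'$ are independent uniform signs.

\begin{itemize}
\item[(F1)] $\cG$ induces at most $(eN/v)^v$ labelings on $N\ge v$ points. Hence the classes $\{\one[g\ne g']\}$ and $\{\one[g>g']\}$ have VC dimension at most $Cv$. For every $P$ and $\rho\in(0,1]$, there is a set of at most $(Cv/\rho)\log(e/\rho)$ points, called a $\rho$-net, that meets $\{g=1\}$ whenever $Pg>\rho$ \citep{haussler1987}.

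\item[(F2)] For fixed points $x_i$ and reals $c_i$, $\E\sup_g|\sum_i\omega_ic_ig(x_i)|\le C(v\sum_ic_i^2)^{1/2}$. This is the entropy integral bound with the covering numbers of \citet{dudley1978}. In particular, $\E\sup_g|k^{-1}\sum_{j\le k}g(X_j)-Pg|\le C\sqrt{v/k}$, and every $P$ can be approximated uniformly on $\cG$ by finitely supported distributions.

\item[(F3)] If $Pg\le\rho\le1$ for all $g\in\cG$, then \citep{gine2006}
\[
\E\sup_g\Big|\sum_{j\le k}(g(X_j)-Pg)\Big|\le C\sqrt{k\rho v\log(e/\rho)}+Cv\log(e/\rho).
\]

\item[(F4)] A sum of $k$ i.i.d.\ variables in $\{-1,0,1\}$, each with variance $V>0$, lies in a given interval of length $z$ with probability at most $C(z+1)/\sqrt{kV}$. This follows from the Berry--Esseen theorem.

\item[(F5)] Let $Z_1,\dots,Z_T\in[0,1]$ be adapted, with conditional means $\bar Z_s$ given the past. Each of $\sum Z_s\le2\sum\bar Z_s+\ell$ and $\sum\bar Z_s\le2\sum Z_s+2\ell$ holds with probability at least $1-\delta$. Indeed, $\exp\sum(Z_s-2\bar Z_s)$ and $\exp\sum(\bar Z_s/2-Z_s)$ are supermartingales.

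\item[(F6)] For $a_{ij}$ in a normed space, $\E\|\sum_{i\ne j}a_{ij}\omega_i\omega_j\|\le C\,\E\|\sum_{i\ne j}a_{ij}\omega_i\omega_j'\|$ \citep[Theorem 3.1.1]{delapena1999}.

\item[(F7)] There is a deterministic learner which, given $N$ i.i.d.\ individually labeled examples, has error at most
\[
L_\cG+C\sqrt{L_\cG(v+\ell)/N}+C(v+\ell)/N,\qquad L_\cG=\min_{g\in\cG}L(g),
\]
with probability at least $1-\delta$, for every distribution and every $\delta\le1/2$ \citep[Theorem 1]{mathiasen2026}.
\end{itemize}

\section{Appendix: Proofs for Large Bags}\label{app:large}

\begin{proof}[Proof of Theorem~\ref{thm:large}(i)]
Choose $s$ with $D<s<(n-1)/2$ and let $r=\eta+1/k\le1$. The constants $B_1,B_2,\dots$ below depend only on $n,d,s,\eps,\delta$. Put $B=6n/\delta$ and call $h\in\cH$ \emph{admissible} if
\[
|R_1(h)|\le Bk\sqrt r,\qquad |R_i(h)-R_1(h)|\le B\sqrt{kr}\quad(i=2,\dots,n).
\]
The learner returns any admissible classifier. One that reproduces all counts is admissible. A minimizer $h^*$ has $\E|R_1(h^*)|\le k\eta$ and $\E(R_i(h^*)-R_1(h^*))^2\le2k\eta$, so it is admissible with probability at least $1-\delta/6$. It remains to exclude classifiers with error above $\eps$.

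There is an event $E$ of probability at least $1-\delta/3$ on which
\begin{equation}\label{eq:ulln}
\sup_{h\in\cH}|R_1(h)/k-(\E Y-Ph)|\le B_1/\sqrt k
\end{equation}
and, in every bag, for all $\rho\in[1/k,1]$ and all $h,h'\in\cH$ with $\rho_P(h,h')\le\rho$,
\begin{equation}\label{eq:modulus}
\Big|\sum_{j\le k}(h-h')(X_j)-kP(h-h')\Big|\le B_1\sqrt{k\rho}\,\log^3(e/\rho).
\end{equation}
The first bound follows from (F2), $\Var(S)\le k$ and Markov's inequality. For the second, write $h-h'=\one[h>h']-\one[h'>h]$. At $\rho=2^{-l}\ge1/k$, (F3) bounds the expected supremum by $Cd\sqrt{k\rho}\log(e/\rho)$. Apply Markov's inequality at level $\delta/(12n(l+1)^2)$, sum over $l$ and over the bags, and round a general $\rho$ up to a power of two.

On $E$, by \eqref{eq:ulln}, every admissible classifier belongs to the nonrandom set
\[
\cH_0=\{h\in\cH:|Ph-\E Y|\le B_2\sqrt r\}.
\]
By (F2), there is a finitely supported $P'$ under which all means $Ph$ and all distances $\rho_P(h,h')$ change by at most $r$. At most $B_2+2$ bands of $P'$ cover $\cH_0$. Hence $\cH_0$ is a finite union of nonempty sets $\cH_a$ such that $\rho_a=\diam_P\cH_a\vee r$ satisfies
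\[
\sum_a\rho_a^s\le B_3\,\cC_s(r).
\]
Fix $h_a\in\cH_a$, and call $a$ \emph{bad} if $\cH_a$ contains a classifier with error above $\eps$. Since $\cC_s(r)\to0$, we can choose $r_0$, independently of the distribution, so that every bad $a$ has
\[
\Var(Y-h_a(X))=L(h_a)-(\E Y-Ph_a)^2\ge\eps-\rho_a-B_2^2r\ge\eps/2 .
\]
Suppose that $E$ holds and some $h\in\cH_a$ is admissible. The drift $kP(h-h_a)$ is the same in all bags, so \eqref{eq:modulus} gives
\[
|R_i(h_a)-R_1(h_a)|\le(B+2B_1)\sqrt{k\rho_a}\,\log^3(e/\rho_a)\qquad(i=2,\dots,n).
\]
Condition on the first bag and apply (F4) to each of the others, using $k\rho_a\ge1$. For bad $a$, the last display has probability at most
\[
\big(B_4\sqrt{\rho_a}\log^3(e/\rho_a)\big)^{n-1}\le B_5\rho_a^s .
\]
The sum over bad $a$ is at most $B_3B_5\cC_s(r)$, which is below $\delta/2$ when $r_0$ is small.
\end{proof}

Part (ii) needs two lemmas. The first bounds the probability of success by an energy.

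\begin{lemma}\label{lem:energy}
Let $\mu$ be a prior on classifiers $h$ with $|Ph-p|\le k^{-1/2}$. Draw $h$ from $\mu$ and let $Y=h(X)$. For $\eps\le1/4$, $B\ge1$ and any learner that uses $n\ge1$ bags,
\[
\Pr(L(\hat h)\le\eps)\le\frac2{B^2}+\Big((CB)^n\,\E\big[(\rho\vee k^{-1})^{-n/2}\one[\rho\le2\eps]\big]\Big)^{1/2},
\]
where $\rho=\rho_P(h,h')$ for independent draws $h,h'$ from $\mu$.
\end{lemma}

\begin{proof}
Let $S(h)\in\mathbb{Z}^n$ be the vector of counts produced by $h$, and let $\mathcal T$ be the set of $z\in\mathbb{Z}^n$ with $\sum_i(z_i-kp)^2\le B^2nk$. Each count has $\E(S_i-kp)^2\le2k$, so $\Pr(S(h)\notin\mathcal T)\le2/B^2$. The unit cubes centered at the points of $\mathcal T$ lie in a ball of radius $\sqrt n(B\sqrt k+1/2)$. Thus $|\mathcal T|\le(CB\sqrt k)^n$.

Condition on the features and on the random choices of the learner. Let $\hat h_z$ be its output when the counts are $z$, and let $q_z=\mu\{h:S(h)=z,\ \rho_P(h,\hat h_z)\le\eps\}$. By the Cauchy--Schwarz and triangle inequalities,
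\[
\Big(\E\sum_{z\in\mathcal T}q_z\Big)^2\le|\mathcal T|\,\E\sum_zq_z^2\le|\mathcal T|\Pr\big(S(h)=S(h'),\ \rho\le2\eps\big).
\]
If $\rho\le1/2$, then $\Var((h-h')(X))\ge\rho-\rho^2\ge\rho/2$. By (F4), $h$ and $h'$ then give the same count in a bag with probability at most $C(k\rho\vee1)^{-1/2}$. The bags are independent given $h$ and $h'$, so the powers of $k$ cancel and the lemma follows.
\end{proof}

The second is a finite form of Frostman's lemma, proved by the duality method of \citet{howroyd1995}.

\begin{lemma}\label{lem:frostman}
Let $0<s<s'$ and $r\in(0,1]$. Suppose that every cover of a finite metric space of diameter at most one has $\sum_i(\diam\,\cH_i\vee r)^{s'}\ge\gamma>0$. Then the space carries a probability measure under which every ball of radius $x\ge r$ has mass at most $Bx^s$, where $B$ depends only on $s,s',\gamma$.
\end{lemma}

\begin{proof}
Let $l$ range over the nonnegative integers with $2^{-l}\ge r$. Maximize the total mass of a measure subject to every closed ball of radius $2^{-l}$ having mass at most $2^{-ls}$. By linear programming duality, there are nonnegative weights on these balls such that the balls containing any given point have total weight at least one, and the maximum equals $\sum_l2^{-ls}y_l$, where $y_l$ is the total weight at radius $2^{-l}$.

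Let $E_l$ be the set of points that receive weight at least $1/(2(l+1)^2)$ from balls of radius $2^{-l}$. These thresholds sum to less than one, so the sets $E_l$ cover the space. Take a maximal subset of $E_l$ with pairwise distances above $2^{1-l}$. A ball of radius $2^{-l}$ contains at most one of its points, so it has at most $2(l+1)^2y_l$ points. The balls of radius $2^{1-l}$ around them cover $E_l$. Therefore
\[
\gamma\le\sum_l2(l+1)^2y_l\,(4\cdot2^{-l})^{s'}\le B'\sum_l2^{-ls}y_l ,
\]
where $B'$ depends only on $s$ and $s'$. The maximal mass is at least $\gamma/B'$. Normalize the measure and round $x$ up to a power of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(ii)]
Choose $n/2<s<s'<D$. The function $\cC_{s'}$ is monotone and does not tend to zero, so $\cC_{s'}(r)>\gamma$ for some $\gamma>0$ and all $r$. For $r=1/k$, choose $P$ and $p$ whose band has content above $\gamma$. Identify classifiers that agree on the support of $P$, and let $\mu$ be the measure on this band given by Lemma~\ref{lem:frostman}. Then $\Pr(\rho\vee k^{-1}\le x)\le B_1x^s$ for all $x>0$. For $k\ge1/\eps$, summing over dyadic ranges gives
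\[
\E\big[(\rho\vee k^{-1})^{-n/2}\one[\rho\le2\eps]\big]\le B_2\,\eps^{s-n/2},
\]
where $B_1$ and $B_2$ do not depend on $k$ or $\eps$. In Lemma~\ref{lem:energy}, take $B$ large and then $\eps$ small. The probability of success falls below $1-\delta$.

For the last claim of the theorem, apply (i) with $n=\lfloor2D\rfloor+2$ and (ii) with every integer $1\le n<2D$. If $D>0$, the class has two distinct members, so $n=0$ fails as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) Take an $r$-net for the sets $\{h\ne h'\}$ and group the classifiers by their labels on it. There are $O((r^{-1}\log(e/r))^v)$ groups, each of diameter at most $r$. Hence $\cC_s(r)\to0$ for $s>v$. By (F1), we may take $v=d$.

(ii) Fix $s>0$. Let $\gamma_q(r)$ be the supremum, over $P$ and over classes of Littlestone dimension at most $q$, of the least value of $\sum_i(\diam_P\cH_i\vee r)^s$ among covers of the whole class. We show by induction that $\gamma_q(r)\to0$. A class of dimension zero has one member, so $\gamma_0(r)\le r^s$. Now let $\cH$ have dimension at most $q\ge1$. For each $x$ there is a label $g(x)$ such that $\cH_x=\{h\in\cH:h(x)\ne g(x)\}$ is empty or has dimension at most $q-1$ \citep{littlestone1988}. The sets $\{h\ne g\}$ have VC dimension at most $q$, so they have a $\rho$-net whose size is bounded by a number $N(q,\rho)$. Each $h$ is either within $\rho$ of $g$ or belongs to $\cH_x$ for some $x$ in the net. Thus
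\[
\gamma_q(r)\le(2\rho\vee r)^s+N(q,\rho)\,\gamma_{q-1}(r).
\]
Let $r\to0$ and then $\rho\to0$.

(iii) An arrangement of $N$ hyperplanes through the origin has $O(N^{d-1})$ faces, so $D\le d-1$ by (i). For the converse, let $P$ be uniform on the sphere and let $\mu$ be the uniform prior on unit normals. Every halfspace has mean $1/2$, and $\rho_P$ is the angle between the normals divided by $\pi$. Since $\int_0^\pi\sin^{d-2}\ge2/(d-1)$, the distance from a fixed halfspace to a random one has density at most
\begin{equation}\label{eq:density}
\tfrac12(d-1)\pi^{d-1}x^{d-2}.
\end{equation}
Choose a finitely supported $P'$ that preserves means and distances to within $r$. The whole class is then a single band. By \eqref{eq:density}, any set $\cH_i$ has $\mu(\cH_i)\le(2\pi)^{d-1}(\diam_{P'}\cH_i\vee r)^{d-1}$. Hence $\cC_{d-1}(r)\ge(2\pi)^{1-d}$ for all $r$, and $D\ge d-1$.
\end{proof}

\section{Appendix: Proofs for the Minimax Upper Bound}\label{app:upper}

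Throughout this appendix, $\delta\le1/16$ and $h^*$ minimizes $L$ over $\cH$. Unlabeled points are obtained by ignoring the count of a bag, and numbers of bags are rounded up.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The claims about the sign and mean of $U_1$ are immediate. Let $u_i=\phi(X_i)\sigma(X_i)$, and write $u_i=\bar u+\tilde u_i$ and $\xi_i=\bar\xi+\tilde\xi_i$, where the bars denote expectations. Because $\sum_{j\ne i}s_is_j=-1$ for each $i$,
\[
U_2=\sum_{i\ne j}s_is_j\tilde u_i\tilde\xi_j-\sum_i(\bar\xi\tilde u_i+\bar u\tilde\xi_i)-2k\bar u\bar\xi .
\]
This gives the mean, and $|\bar u|\le P\phi$ and $|\bar\xi|\le t$ give the bound on it. The three terms are orthogonal. The first is a degenerate $U$-statistic with variance
\[
2k(2k-1)\{\Var(u_1)\Var(\xi_1)+\mathrm{Cov}(u_1,\xi_1)^2\}\le8k^2t\,P\phi,
\]
since $\E u_1^2\le P\phi$ and $\E\xi_1^2\le t$. The other two have second moments at most $8kt\,P\phi$ and $4k^2t\,P\phi$. Finally, $\E U_1^2\le2k\nu(\phi)+4k^2\nu(\phi)^2$ and $\nu(\phi)\le\min(t,P\phi)$, so the last bound follows from $U^2\le2U_1^2+2U_2^2$.
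\end{proof}

\subsection{A Preliminary Classifier}

\begin{lemma}\label{lem:list}
Let $0<\alpha\le1/2$. From $C(d+\ell)/\alpha$ unlabeled points, one can construct a finite set $\cF$ of classifiers with $\log|\cF|\lesssim d\log(1/\alpha)+\ell$ such that, with probability at least $1-\delta$, some $h^\circ\in\cF$ has $\rho_P(h^\circ,h^*)\le\alpha$.
\end{lemma}

\begin{proof}
Run the learner of (F7) on every labeling that $\cH$ induces on the points, and let $\cF$ be the set of outputs. The run on the labels of $h^*$ produces $h^\circ$. By (F1), $\log|\cF|\le d\log(C/\alpha)+d\log(1+\ell/d)$.
\end{proof}

\begin{lemma}\label{lem:select}
There is a universal $C_1\ge2$ with the following property. Suppose that a finite set $\cF$ contains a classifier with error at most $b>0$, and let $t\ge C_1b$. From
\[
C\Big\lceil\frac1{kb}\Big\rceil\Big(1+\frac{\log|\cF|+\ell}{\log(t/b)}\Big)
\]
bags, one can select $f\in\cF$ with $L(f)\le t$ with probability at least $1-\delta$.
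\end{lemma}

\begin{proof}
We may assume that $t<1$. Merge groups of $\lceil1/(kb)\rceil$ bags to obtain bags of size $k'\ge1/b$. A trial uses two merged bags. Put $z=\sqrt{k'}(bt)^{1/4}\ge1$ and $q=(b/t)^{1/4}$. Say that $h$ passes the trial if
\[
|R_1(h)-R_2(h)|\le z\quad\text{and}\quad|R_1(h)|\le k'/4 .
\]
If $L(h)\le b$, then $h$ fails with probability at most $2k'b/z^2+4b\le6q$.

Now let $L(h)>t$, and write $\beta=|\E(Y-h(X))|\le L(h)$. If $\beta^2\le L(h)/2$, then $\Var(Y-h(X))\ge t/2$. By (F4), conditionally on $R_2(h)$, $h$ passes with probability at most $Cz/\sqrt{k't}=Cq$. If $\beta^2>L(h)/2\ge\beta/2$, then $\beta>1/2$. By Chebyshev's inequality, $h$ passes with probability at most $16/k'\le16q$.

Run $N$ trials and select any classifier that passes more than half of them. For a given $h$ with $L(h)\le b$ or $L(h)>t$, at least half of the trials go the wrong way with probability at most $2^N(Cq)^{N/2}$. This is at most $q^{N/4}$ if $C_1$ is large. A union bound over $\cF$ completes the proof.
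\end{proof}

\subsection{A Small Region}

Given $f$ and a function $\bar a:\cX\to[0,1]$, let $h_u$ denote the classifier that equals $h$ on $\{\bar a>u\}$ and equals $f$ elsewhere. Put $c_0=10^{-5}$.

\begin{lemma}\label{lem:region}
Let $L(f)\le t$ with $\eps\le t\le c_0$. Put $m=\min(k,c_0/t)$, and let $\Gamma\ge1$ satisfy $\Gamma^2mt\le c_0$. Let $\cF$ be finite and fix $h^\circ\in\cF$, unknown to the learner. From
\[
C\,\frac{t+1/k}{\eps}\Big(\ell+\frac{\log|\cF|}{\log(e+\Gamma)}\Big)
\]
bags, one can construct $\bar a:\cX\to[0,1]$ such that, with probability at least $1-5\delta$,
\begin{itemize}
\item[(i)] $P(\bar a>1/2)\le C\Gamma^2t$;
\item[(ii)] $L(h^\circ_u)\le L(h^\circ)+4\eps$ for some $u\in[1/2,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Set
\[
\theta=\frac1{512},\quad p=\frac1{2m},\quad M=\frac{\Gamma m}{k},\quad K=\frac{\Gamma^2}{c_0},\quad \kappa=\frac1{\log(e+\Gamma)},\quad \Phi(x)=\max\Big(1+x,\frac12\Big).
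\]
Since $1\le m\le k$, we have $p\le1/2$ and
\begin{equation}\label{eq:params}
pMkt\le c_0/2,\qquad pM^2k^2t\le c_0/2,\qquad pM^2k\le\Gamma^2/2 .
\end{equation}
The procedure keeps a weight $w_h$ for each $h\in\cF$, initially $1/(2|\cF|)$, and one further weight $w_0$, initially $1/2$. With $g_h=\one[h\ne f]$, the current weights define the functions
\[
G=\sum_hw_hg_h,\qquad a=\frac{KG}{w_0+KG},\qquad v_h=g_h(1-a).
\]
They satisfy the pointwise identity
\begin{equation}\label{eq:balance}
\sum_hw_hv_h=w_0a/K .
\end{equation}
There are $T=\lceil32(2\ell+\kappa\log(2|\cF|))/\eps\rceil$ steps. With probability $1-p$, a step draws an unlabeled point $X$ and sets
\[
w_h\leftarrow w_h\big(1-\theta v_h(X)\big),\qquad w_0\leftarrow w_0\Big(1+\frac{\theta a(X)}{2K}\Big).
\]
With probability $p$, it draws two bags and sets
\[
w_h\leftarrow w_h\,\Phi\big(MU(v_h)\big),\qquad w_0\leftarrow w_0\,\Phi\big(-MU(a)/K\big).
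\]
The output is $\bar a=T^{-1}\sum_sa_s$, where $a_s$ is the function $a$ at the start of step $s$. By (F5), there are at most $2pT+\ell$ bag steps with probability at least $1-\delta$. As $\ell\le T\eps\le Tt$, the number of bags used is then at most $CT(t+1/k)$. The procedure gives up if it exceeds this budget. Below we analyze it without the budget, and expectations within a step are conditional on the past.

\medskip
\emph{Step 1: the total weight.} Let $W=w_0+\sum_hw_h$. By \eqref{eq:balance}, an unlabeled step lowers $W$ by $\theta w_0a(X)/(2K)$. This contributes at most $-\theta w_0Pa/(4K)$ to the expected change. In a bag step, write $\Phi(x)=1+x+(-x-1/2)_+$ and note that $(-x-1/2)_+\le x^2/2$. The linear terms cancel by \eqref{eq:balance} and the linearity of $U$. Because $U_1\ge0$, the remaining term for $h$ is at most $w_hM^2U_2(v_h)^2/2$. By Lemma~\ref{lem:split} and \eqref{eq:params}, bag steps contribute at most
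\[
5c_0\sum_hw_hPv_h+\frac{(\Gamma^2+12c_0)\,w_0Pa}{K^2}\le\frac{7c_0\,w_0Pa}{K}.
\]
Since $7c_0\le\theta/4$, $W$ is a nonnegative supermartingale that starts at one. With probability at least $1-\delta$, all final weights are therefore at most $1/\delta$.

\medskip
\emph{Step 2: the size of the region.} An unlabeled step raises $\log w_0$ by at least $\theta a(X)/(4K)$. A bag step lowers it by at most $\log2$, and only if $f$ errs on one of the $2k$ examples. A step is of this last kind with probability at most $p\min(1,2kt)\le Ct$. By (F5), there are at most $CTt$ such steps with probability at least $1-\delta$. Together with the bound on the final $w_0$, this shows that the sum of $a_s(X)$ over the unlabeled steps is at most $CKTt$. A second use of (F5) gives $\sum_sPa_s\le CKTt$ with probability at least $1-\delta$. Thus $P\bar a\le C\Gamma^2t$, and (i) follows from Markov's inequality.

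\medskip
\emph{Step 3: the weight of $h^\circ$.} Let $\psi=\Phi^{-\kappa}$. We claim that for $x\ge0$ and real $y$, with $\zeta=1-\psi(x)\in[0,1)$,
\begin{equation}\label{eq:psi}
\psi(x+y)\le1-\zeta/2-\kappa y+12y^2 .
\end{equation}
First, $\psi(x+y)\le\psi(x)+\psi'(x)y+10y^2$. For $|y|\le1/2$, this is Taylor's theorem with $\psi''\le16$ on $(-1/2,\infty)$. For $|y|>1/2$, it follows from $0\le\psi\le2$ and $|\psi'(x)|\le1$. Next, $\psi'(x)=-\kappa(1-\zeta)^{(\kappa+1)/\kappa}$, so Bernoulli's inequality gives $0\le\psi'(x)+\kappa\le2\zeta$. The claim now follows from $2\zeta|y|\le\zeta/2+2y^2$.

Write $v=v_{h^\circ}$, and take $x=MU_1(v)$ and $y=MU_2(v)$. Put $z=\min(1,mU_1(v)/k)$. Then $1+x\ge1+\Gamma z\ge(1+\Gamma)^z$, and $\kappa\log(1+\Gamma)\ge1/2$. Hence
\[
\zeta\ge1-e^{-z/2}\ge z/4\ge\big(1-e^{-mU_1(v)/k}\big)/4 .
\]
The $2k$ terms of $U_1(v)$ are independent and lie in $[0,1]$, and $m\nu(v)\le mt\le1$. Therefore
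\[
\E e^{-mU_1(v)/k}\le\Big(1-\frac{m\nu(v)}{2k}\Big)^{2k}\le e^{-m\nu(v)}\le1-\frac{m\nu(v)}2,
\]
and $\E\zeta\ge m\nu(v)/8$. In an unlabeled step, $(1-\theta v(X))^{-\kappa}\le1+2\theta v(X)$. Combining these bounds with \eqref{eq:psi}, Lemma~\ref{lem:split} and \eqref{eq:params}, a step multiplies $w_{h^\circ}^{-\kappa}$ by a factor whose mean is at most
\[
1-\frac{\nu(v)}{32}+(2\theta+121c_0)Pv\le\exp\Big(-\frac{\nu(v)-Pv/4}{32}\Big).
\]
So $w_{h^\circ}^{-\kappa}\exp\{\sum_s(\nu(v_s)-Pv_s/4)/32\}$, with the sum over completed steps, is a supermartingale that starts at $(2|\cF|)^\kappa$. With probability at least $1-\delta$, it ends below $(2|\cF|)^\kappa/\delta$. As the final $w_{h^\circ}$ is at most $1/\delta$, the average $\bar v=g_{h^\circ}(1-\bar a)$ satisfies
\begin{equation}\label{eq:uncovered}
\nu(\bar v)-P\bar v/4\le32\big(2\ell+\kappa\log(2|\cF|)\big)/T\le\eps .
\end{equation}

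\medskip
\emph{Step 4: the threshold.} Where $h^\circ\ne f$, exactly one of the two classifiers is wrong. Thus
\[
L(h^\circ_u)-L(h^\circ)=\E\big[g_{h^\circ}(X)\one[\bar a(X)\le u](2\xi^2-1)\big].
\]
The average of $\one[\bar a\le u]$ over $u\in[1/2,1]$ is $\min(1,2(1-\bar a))$, which lies between $1-\bar a$ and $2(1-\bar a)$. The average of the display is therefore at most $4\nu(\bar v)-P\bar v$. This is at most $4\eps$ by \eqref{eq:uncovered}, which proves (ii).
\end{proof}

\subsection{Learning Inside the Region}

In the next two lemmas, $f$ and $A\subseteq\cX$ are given, and $\cH'$ is a class of VC dimension at most $Cd$ whose members equal $f$ outside $A$.

\begin{lemma}\label{lem:sparse}
Suppose that $L(f)\le t$ and $P(A)\le t'$, where $kt\le1/8$, $kt'\le1/2$ and $ktt'\le\tau$. Suppose also that $\min_{\cH'}L\le7\tau$. Then $C(d+\ell)\tau/(k\eps^2)$ bags suffice to find $\hat h$ with $L(\hat h)\le\min_{\cH'}L+\eps$ with probability at least $1-2\delta$.
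\end{lemma}

\begin{proof}
The output will equal $f$ outside $A$, so we may assume that $q=P(A)>\eps$. Call a bag \emph{usable} if exactly one of its points, say $X_j$, lies in $A$. This has probability $kq(1-q)^{k-1}\ge kq/2$. Since $nkq\ge C\ell$, there are $N\ge nkq/4$ usable bags with probability at least $1-\delta$. Give $X_j$ the label
\[
\tilde Y=\Big(S-\sum_{i\ne j}f(X_i)\Big)\bmod2 .
\]
This is $Y_j$, flipped if $f$ makes an odd number of mistakes on the other points. Given that the bag is usable, $(X_j,Y_j)$ has the law of $(X,Y)$ conditional on $X\in A$. The flip is independent of it and has probability $\alpha\le kt/(1-q)\le2kt\le1/4$.

The error of any $h$ on the new labels is thus
\[
\tilde L(h)=\alpha+(1-2\alpha)\Pr(h(X)\ne Y\mid X\in A).
\]
For classifiers that equal $f$ outside $A$, differences in $L$ are $q/(1-2\alpha)\le2q$ times the differences in $\tilde L$. Moreover, $q\min_{\cH'}\tilde L\le2ktt'+7\tau\le9\tau$. Apply (F7) to the $N$ examples, and use its output on $A$ and $f$ elsewhere. With probability at least $1-\delta$, the excess error is at most
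\[
C\sqrt{\frac{\tau(d+\ell)}{nk}}+C\,\frac{d+\ell}{nk}\le\eps . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dense}
Suppose that $L(f)\le t$ and $P(A)\le t$, and put $V=t(t+1/k)$. Then $C(d+\ell)(1+V/\eps^2)$ bags suffice to find $\hat h$ with $L(\hat h)\le\min_{\cH'}L+2\eps$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The functions $g=\one[h\ne f]$, $h\in\cH'$, vanish outside $A$ and form a class of VC dimension at most $Cd$. We have $L(h)-L(f)=Pg-2\nu(g)$. Take three bags, compute $U$ from the first two, and let $X_j''$ be the points of the third. By Lemma~\ref{lem:split},
\[
Z(g)=\frac1k\sum_{j\le k}g(X_j'')\Big(1-\frac{2\sigma(X_j'')R_1(f)}k\Big)-\frac{U(g)}k
\]
has mean $Pg-2\nu(g)$. Given $R_1(f)$, the first term has variance at most $9t/k$, and its conditional mean has variance at most $4t/k$. Using Lemma~\ref{lem:split} for the second term, $\Var Z(g)\le CV$. We next show that $N$ independent copies satisfy
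\begin{equation}\label{eq:sup}
\E\sup_g\Big|\sum_{i\le N}\big(Z_i(g)-\E Z(g)\big)\Big|\le C\sqrt{NdV}.
\end{equation}

Consider the first term of $Z$ and condition on the residuals. Symmetrization and (F2), with weights that vanish outside $A$, bound the deviation from the conditional mean by $C\sqrt{Ndt/k}$. The sum of the conditional means differs from its expectation by at most twice the absolute value of the centered sum of the $N$ variables $R_1(f)/k$. This has mean at most $2\sqrt{Nt/k}$.

For the second term, pair the $j$-th example of the first bag with the $j$-th example of the second. In copy $i$, let $\Delta u_{ij}$ and $\Delta\xi_{ij}$ be the differences of $g\sigma$ and of $\xi$ within pair $j$. The sum of the $N$ copies of $U(g)$ is
\[
\sum_{i,j}\Delta u_{ij}\Delta\xi_{ij}+\sum_i\sum_{j\ne l}\Delta u_{ij}\Delta\xi_{il}.
\]
In each use of (F2) below, we treat the two members of $\Delta u_{ij}$ separately. The first sum has $Nk$ i.i.d.\ terms and $\E(\Delta\xi_{ij})^2\le2t$. By symmetrization and (F2), its expected uniform deviation is at most $C\sqrt{dNkt}$.

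The second sum has mean zero. Exchanging the two examples of a pair preserves the law of the data and changes the signs of $\Delta u_{ij}$ and $\Delta\xi_{ij}$. We may therefore insert the signs $\omega_{ij}\omega_{il}$. By (F6), the expected supremum is at most
\[
C\,\E\sup_g\Big|\sum_{i,j}\omega_{ij}c_{ij}\Delta u_{ij}\Big|,\qquad c_{ij}=\sum_{l\ne j}\omega_{il}'\Delta\xi_{il}.
\]
The weight $c_{ij}$ is independent of pair $(i,j)$ and has $\E c_{ij}^2\le2kt$. Since $g$ vanishes outside $A$, (F2) and Jensen's inequality bound the display by $C(d\cdot Nk\cdot P(A)\cdot kt)^{1/2}$. Dividing both bounds by $k$ proves \eqref{eq:sup}.

We finish with the uniform median-of-means argument of \citet{lugosi2019}. Use $B=\lceil32\ell\rceil$ blocks of $b=\lceil C(1+d/\ell)V/\eps^2\rceil$ copies each, so that $N=Bb$. Let $\Delta_\beta(g)$ be the error of the mean of block $\beta$. The function $\varphi(x)=\min(1,(2|x|/\eps-1)_+)$ is $(2/\eps)$-Lipschitz and lies between $\one[|x|>\eps]$ and $\one[|x|>\eps/2]$. By Chebyshev's inequality, $\E\varphi(\Delta_\beta(g))\le1/8$. Symmetrization, contraction, removal of the signs from the centered variables $\Delta_\beta$, and \eqref{eq:sup} give
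\[
\E\sup_g\frac1B\sum_\beta\varphi(\Delta_\beta(g))\le\frac18+\frac C\eps\sqrt{\frac{dV}{N}}\le\frac14 .
\]
By bounded differences, the supremum is at most $3/8$ with probability at least $1-e^{-B/32}\ge1-\delta$. On this event, the median of the block means is within $\eps$ of $L(h)-L(f)$ for every $h\in\cH'$. Return a minimizer of the median.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:minimax}}

Dividing $\eps$ and $\delta$ by constants increases $\Psi$ by at most a constant factor. It is therefore enough to obtain excess error $C\eps$ with probability $1-C\delta$ from $C\Psi$ bags. Each step uses fresh bags and is analyzed conditionally on the success of the earlier steps.

\medskip
\emph{Case 1: $\eps\ge4C_1^2r$.} Here $\Lambda\asymp1$. Apply Lemma~\ref{lem:list} with $\alpha=\sqrt{\eps r}\ge r$. This takes at most $1+C(d+\ell)\sqrt{r/\eps}\lesssim1+(d+\ell)/J$ bags. It gives $L(h^\circ)\le2\alpha$ and $\log|\cF|\lesssim d\log(1/\eps)+dJ+\ell$. Now apply Lemma~\ref{lem:select} with $b=2\alpha$ and $t=\eps$. We have $kb\ge1$ and $\log(t/b)\asymp J$. Thus $L(f)\le\eps$, and the number of bags is at most
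\[
C\Big(d+\frac{d\log(1/\eps)+\ell}{J}\Big)\lesssim\Psi .
\]

\medskip
\emph{Case 2: $\eps<4C_1^2r$.} Now $J\asymp\eps/r$ and $r\asymp\tau+1/k$. Put $\lambda=k\tau$ and $Q=\ell+d\log(1/\eps)/\Lambda$. Since $\Lambda\le2\log(1/\eps)$, we have $Q\gtrsim d+\ell$, and hence
\begin{equation}\label{eq:budget}
\Psi\gtrsim\frac{Qr}{\eps}+\frac{(d+\ell)\tau r}{\eps^2}.
\end{equation}
Apply Lemma~\ref{lem:list} with $\alpha=\eps$. This takes at most $CQr/\eps$ bags, and gives $L(h^\circ)\le L^*+\eps\le\tau$ and $\log|\cF|+\ell\lesssim\Lambda Q$. Next apply Lemma~\ref{lem:select} with $b=\Lambda\tau$ and $t=C_1\Lambda\tau$. Since $\Lambda\le1+1/\lambda$, it takes at most
\[
C\Big(1+\frac1{\Lambda\lambda}\Big)\Lambda Q\lesssim\Big(1+\frac1\lambda\Big)Q\lesssim\frac{Qr}\eps
\]
bags, and it gives $L(f)\le t$.

Whenever Lemma~\ref{lem:region} is applied below, we put $A=\{\bar a>1/2\}$ and
\[
\cH'=\{h_u:h\in\cH,\ u\in[1/2,1]\}.
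\]
This class induces at most $(N+1)(eN/d)^d$ labelings on $N\ge d$ points, so its VC dimension is at most $Cd$. Its members equal $f$ outside $A$. As $\rho_P(h^*_u,h^\circ_u)\le\eps$, part (ii) of the lemma gives
\begin{equation}\label{eq:approx}
\min_{\cH'}L\le L(h^\circ)+5\eps\le L^*+6\eps .
\end{equation}

Let $\lambda_0$ be a small universal constant, and suppose first that $\lambda\le\lambda_0$. Take $\Gamma=\lambda^{-1/4}$, and let $t'=C\Gamma^2t$ be the bound in Lemma~\ref{lem:region}(i). The quantities $\Gamma^2kt$, $kt'$ and $ktt'/\tau$ are all at most $C\Lambda^2\sqrt\lambda$, which tends to zero with $\lambda$. The conditions of Lemmas~\ref{lem:region} and~\ref{lem:sparse} therefore hold if $\lambda_0$ is small enough. Since $\log(e+\Gamma)\asymp\Lambda$ and $t\le1/k$, Lemma~\ref{lem:region} takes at most $CQ/(k\eps)$ bags. Lemma~\ref{lem:sparse} takes $C(d+\ell)\tau/(k\eps^2)$ bags. Both are within \eqref{eq:budget}, and the excess error is at most $7\eps$ by \eqref{eq:approx}.

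Suppose finally that $\lambda>\lambda_0$, so that $\Lambda\asymp1$ and $t\asymp\tau$. If $t\le c_0$, apply Lemma~\ref{lem:region} with $\Gamma=1$, at a cost of $CQr/\eps$ bags. If $t>c_0$, take $A=\cX$ and $\cH'=\cH$. In both cases, $\min_{\cH'}L\le L^*+6\eps$, and $L(f)$ and $P(A)$ are at most $C\tau$. Lemma~\ref{lem:dense} then gives excess error at most $8\eps$ from $C(d+\ell)\tau r/\eps^2$ bags. This is again within \eqref{eq:budget}. \qed

\section{Appendix: Proofs for the Minimax Lower Bound}\label{app:lower}

We need two preliminaries. The first is the classical Krawtchouk expansion of a bivariate binomial law.

\begin{lemma}\label{lem:chi}
Let $(A_j,Y_j)$, $j\in[N]$, be i.i.d.\ pairs of nondegenerate two-valued variables with correlation $\gamma$. The $\chi^2$ divergence of the law of $((A_j)_j,\sum_jY_j)$ from the product of its two marginals is $\sum_{i=1}^N\gamma^{2i}$.
\end{lemma}

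\begin{proof}
Let $a_j$ and $y_j$ be the standardized variables, and let $a_I$ and $y_I$ denote products over $I\subseteq[N]$. One pair has density $1+\gamma a_jy_j$ relative to independence. The density in question is therefore $\sum_I\gamma^{|I|}a_I\,\E[y_I\mid\sum_jY_j]$. For $|I|=i$, exchangeability shows that the conditional expectation equals $\binom Ni^{-1}\sum_{|I'|=i}y_{I'}$, because this average is a function of $\sum_jY_j$. Its second moment is $\binom Ni^{-1}$. The $a_I$ are orthonormal, so the density has second moment $\sum_{i=0}^N\gamma^{2i}$.
\end{proof}

Second, suppose that two laws of a bag have Hellinger affinity at least $e^{-x}$. If a test based on $n$ bags has both error probabilities at most $\delta$, the Cauchy--Schwarz inequality gives $e^{-nx}\le2\sqrt\delta$. For $\delta\le1/16$, this implies
\begin{equation}\label{eq:twopoint}
n\ge\ell/(4x).
\end{equation}

We now show that $n_d$ is at least a constant times each term of \eqref{eq:Psi}.

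\subsection{The Term $d$}

For $d=1$, at least one bag is needed. For $d\ge2$, take homogeneous halfspaces in $\mathbb{R}^d$ with uniform $P$ and uniform prior, and let $n=d-1$. By \eqref{eq:density}, $\E[\rho^{-n/2}\one[\rho\le2\eps]]\le\pi^n(2\eps)^{n/2}$. Lemma~\ref{lem:energy} with $B=4$ bounds the probability of success by $1/8+(C\sqrt\eps)^{n/2}$. This is below $1/2$ when $\eps_0$ is small, so $n_d\ge d$.

\subsection{The Term $d\log(1/\eps)/(\Lambda J)$}

Let $N=\lfloor1/(5\eps)\rfloor$ and $p=1/N$, so that $5\eps\le p\le6\eps$. Let $P$ be uniform on $[d]\times[N]$, and put $h_\theta(i,j)=\one[j=\theta_i]$ for $\theta\in[N]^d$. No classifier labels two points of a row positive, so the VC dimension is at most $d$. Let $Y=1$ where $h_\theta=1$. Elsewhere, let $Y$ be Bernoulli with mean $\eta'=\min(\eta,1/4)$. Then $h_\theta$ is the Bayes classifier, $L^*\le\eta$, and any $h$ has excess error at least $\rho_P(h,h_\theta)/2$.

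A Hamming ball of radius $d/2$ has at most $2^dN^{d/2}$ elements. A greedy choice thus gives a set $\Theta$ with pairwise Hamming distances at least $d/2$ and $\log|\Theta|\ge(d/4)\log(1/\eps)$. Its classifiers are at distance at least $p>4\eps$ from each other, so a successful learner identifies $\theta\in\Theta$. Let $\theta$ be uniform on $\Theta$. By Fano's inequality, $nI_0\gtrsim d\log(1/\eps)$, where $I_0$ is the mutual information between $\theta$ and one bag.

Put $A_j=h_\theta(X_j)$ and $V=\sum_jA_j$. The features are independent of $\theta$, and the law of $S$ given $\theta$ and the features depends only on $V$. Hence $I_0\le I(V;S)$. The pairs $(A_j,Y_j)$ are i.i.d., with $\E A_j=p$ and $\E Y_j=q:=p+(1-p)\eta'\asymp\tau$. It remains to show that $I(V;S)\lesssim\Lambda J$.

Suppose that $k\tau\le1$, so that $J\asymp k\eps$. Given $S$, the variable $V$ is binomial with parameters $S$ and $\alpha=p/q$. By data processing,
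\[
\KL(\mathrm{Bin}(S,\alpha)\,\|\,\mathrm{Poi}(S\alpha))\le S\,\KL(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Poi}(\alpha))\le S\alpha^2 .
\]
Use $\mathrm{Poi}(kp)$ as a reference law for $V$, and note that $\E S\alpha=kp$. This gives
\[
I(V;S)\le\E\Big[S\alpha^2+S\alpha\log\frac{S}{kq}\Big]\le kp\Big(1+\log\Big(1+\frac1{kq}\Big)\Big)\lesssim\Lambda J .
\]
The middle step is Jensen's inequality under the size-biased law of $S$, together with $\E S^2\le kq+(kq)^2$.

Suppose that $k\eta\ge1/2$, so that $r\asymp\eta$. The squared correlation of $A_j$ and $Y_j$ is $p(1-q)/(q(1-p))\le p/q$. By Lemma~\ref{lem:chi} and $\KL\le\log(1+\chi^2)$,
\[
I(V;S)\le\log\frac1{1-p/q}=\log\Big(1+\frac p{(1-p)\eta'}\Big)\lesssim J .
\]

In the remaining case, $k\eta<1/2<k\eps$ and $J\asymp\log(1+k\eps)$. The geometric law has the largest entropy for a given mean, so $I(V;S)\le1+\log(1+kp)\lesssim J$.

\subsection{The Term $(d+\ell)\eta r/\eps^2$ when $\eta\ge27\eps$}\label{sec:coins}

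Let $P$ spread mass $\eta$ uniformly over $[d]\times\{-1,1\}$ and put the rest on a point $x_0$ with label zero. For $\theta\in\{-1,1\}^d$, let $h_\theta(i,a)=\one[a=\theta_i]$ and $h_\theta(x_0)=0$. The class has $2^d$ members. With $\gamma=9\eps/\eta\le1/3$, let
\[
\Pr(Y=1\mid X=(i,a))=(1+\gamma\theta_ia)/2 .
\]
Then $h_\theta$ is the Bayes classifier and $L^*\le\eta$. Excess error at most $\eps$ implies $\rho_P(\hat h,h_\theta)\le\eta/9$. A successful learner therefore identifies $\theta$ within any set whose Hamming distances are at least $d/4$.

Let $\mathbb{Q}_\theta$ be the law of a bag, and let $\mathbb{Q}_0$ be the law when $\gamma=0$. Condition on which points equal $x_0$ and on the rows $i$ of the others; these have the same distribution under both laws. The pairs $(\theta_ia,Y)$ of the other points are i.i.d.\ with uniform marginals. Their correlation is $\gamma$ under $\mathbb{Q}_\theta$ and zero under $\mathbb{Q}_0$. There is at least one such point with probability at most $\min(1,k\eta)$. By Lemma~\ref{lem:chi},
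\[
\chi^2(\mathbb{Q}_\theta\,\|\,\mathbb{Q}_0)\le x:=2\gamma^2\min(1,k\eta),\qquad\text{where}\quad x\le\frac14\quad\text{and}\quad\frac1x\asymp\frac{\eta r}{\eps^2}.
\]
The squared Hellinger distance is at most the $\chi^2$ divergence. By the triangle inequality, $\mathbb{Q}_\theta$ and $\mathbb{Q}_{-\theta}$ have affinity at least $1-2x\ge e^{-4x}$. Thus $n\gtrsim\ell/x$ by \eqref{eq:twopoint}, which is enough when $d<12$. For $d\ge12$, the Varshamov--Gilbert bound gives at least $e^{d/8}$ vectors with Hamming distances at least $d/4$. Fano's inequality yields $(1-\delta)d/8\le nx+\log2$, so $n\gtrsim d/x$.

\subsection{The Term $\ell/J$ and the Remaining Case}

If $\eta\ge27\eps$, then $J\asymp\eps/r$, and the bound $n_d\gtrsim\ell/J$ follows from Section~\ref{sec:coins}. Let $\eta<27\eps$. Put $\eta'=\eta$ if $k\eta\ge16$, and $\eta'=0$ otherwise. Give mass $p=3\eps$ to each of two points $x_1$ and $x_2$, mass $\eta'$ to a point $x_3$ whose label is a fair coin, and the rest to a point with label zero. The class consists of the indicators of $x_1$ and of $x_2$, and one of them labels these two points without noise. A successful learner determines which one.

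Let $N_i$ be the number of copies of $x_i$ in a bag. Given the features, the count is $N_1+\mathrm{Bin}(N_3,1/2)$ under one law and $N_2+\mathrm{Bin}(N_3,1/2)$ under the other. Given $N=N_1+N_2$ and $N_3$, the difference $N_1-N_2$ is a sum of $N$ independent uniform signs. By Markov's inequality, $N\le8kp$ with probability at least $3/4$.

Suppose that $k\eta<16$. Then $J\asymp\log(1+k\eps)$ and the affinity equals $\Pr(N_1=N_2)$. This is at least $\Pr(N=0)\ge e^{-4kp}$. It is also at least $c/\sqrt{1+kp}$, because $N$ is even with probability at least $1/2$, and a tie then has probability at least $c/\sqrt{1+N}$. Use the first bound when $k\eps\le1$ and the second otherwise. The affinity is at least $e^{-CJ}$.

Suppose that $k\eta\ge16$. Then $J\asymp\log(2+\eps/\eta)$, and $N_3\ge k\eta/2$ with probability at least $3/4$. Shifting $\mathrm{Bin}(N_3,1/2)$ by one moves it in total variation by its largest atom, which is at most $N_3^{-1/2}$. The affinity is therefore at least
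\[
\tfrac12\Pr\big(|N_1-N_2|\le\sqrt{N_3}/2\big)\ge c\min\big(1,\sqrt{\eta/\eps}\big)\ge e^{-CJ}.
\]
Here we used that a sum of $N$ uniform signs lies in $[-z,z]$ with probability at least $c\min(1,z/\sqrt N)$ when $z\ge1$. In both cases, \eqref{eq:twopoint} gives $n_d\gtrsim\ell/J$.

It remains to account for the second term of \eqref{eq:Psi} when $\eta<27\eps$. Since $J\le\eps/r$ and $\Lambda\le2\log(1/\eps)$,
\[
(d+\ell)\frac{\eta r}{\eps^2}\le\frac{27(d+\ell)}{J}\lesssim\frac{d\log(1/\eps)}{\Lambda J}+\frac\ell J\lesssim n_d .
\]
This completes the proof of Theorem~\ref{thm:minimax}. \qed

\end{document}
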